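\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\KN}[2]{\mathcal{K}[#1\,\|\,#2]}
\newcommand{\TV}[2]{D_{TV}[#1\,\|\,#2]}
\newcommand{\Dinf}[2]{D_{\infty}[#1\,\|\,#2]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\rvx}{\mathbf{x}}
\newcommand{\rvy}{\mathbf{y}}

\begin{document}
\title{The Exact Sample Complexity of Approximate Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flamich and Wells showed that depth-limited A* coding simulates any target $Q$ with $\KL{Q}{P}\le D$ to total variation error $\epsilon$ from $2^{(D+1.54)/\epsilon}$ samples of the proposal $P$. Their scheme needs only an unnormalised density ratio and has a near-optimal coding rate. We reduce its budget to the smallest one possible. Once $D/\epsilon$ exceeds a constant, A* coding with an added pruning step attains \emph{exactly} the minimax number of samples, which is asymptotically $\frac{\epsilon}{eD\ln 2}(1-\epsilon)^{1-1/\epsilon}\,2^{D/\epsilon}$. It uses the same information and obeys the same bound on the rate. If the law of the density ratio is known, we show that this rate is compatible with the least possible error for every individual target and every budget. We also strengthen the accompanying hardness theorem to cover every $\epsilon<1$ and samplers that are given the normalising constant.
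\end{abstract}

\section{Introduction}
\noindent
In one-shot channel simulation, Alice observes $\rvy\sim P_\rvy$ and sends Bob a short message, from which he produces $\rvx\sim P_{\rvx\mid\rvy}$ with the help of common randomness. Write $P=P_\rvx$ and $Q=P_{\rvx\mid\rvy}$, and let $I<\infty$ be the mutual information of $\rvx$ and $\rvy$ in bits. In the usual general-purpose schemes, the two parties share independent samples $X_1,X_2,\dots$ from $P$, and Alice transmits the index $N$ of one of them. If encoding must finish within a fixed time, she can inspect only the first $k$ samples, and in general $X_N$ then follows $Q$ only approximately.

Flamich and Wells \cite{fw} asked how large $k$ has to be. Their main result concerns depth-limited A* coding \cite{astar}, which needs $dQ/dP$ only up to a constant factor. If $\KL{Q}{P}\le D$, then a budget of
\begin{equation}\label{eq:fw}
k=2^{(D+e^{-1}\log_2 e+1)/\epsilon}
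\end{equation}
gives total variation error at most $\epsilon$, and the entropy of the index satisfies
\begin{equation}\label{eq:rate}
\mathbb{H}[N]<I+\log_2(I+1)+4 .
\end{equation}
They also refined the rejection sampler of Block and Polyanskiy \cite{bp}, obtaining the budget $\ln\frac{1}{(1-\gamma)\epsilon}\cdot 2^{D/(\gamma\epsilon)}$ for any $\gamma\in(0,1)$. On the negative side, building on \cite{at,ls}, they ruled out samplers with error $1/12$ and runtime polynomial in $\Dinf{Q}{P}$ unless $RP=NP$.

The sampling problem has since been studied further. Block and Shetty \cite{bs} give bounds for unnormalised ratios that are tight up to logarithmic factors. Shin, Pang and Jun \cite{race} show that a rule they call the uniform race matches the error bound of rejection sampling with the best threshold. Both they and Kurennoy, Yarullin and Reid \cite{kyr} find the exact minimax error when $dQ/dP$ is uniformly bounded. G\"unl\"u and Bloch \cite{gb} obtain second-order asymptotics for product distributions. To our knowledge, no sampler using only unnormalised ratios was known to be minimax under a constraint on $\KL{Q}{P}$, nor was it known whether the least possible error can be combined with \eqref{eq:rate}.

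\textit{Contributions.}
Let $k^*(D,\epsilon)$ be the smallest budget that permits error $\epsilon$ for all pairs with $\KL{Q}{P}\le D$, when the sampler may know $Q$ and $P$ completely and the rate is unconstrained. Section~\ref{sec:lower} evaluates it and shows that \eqref{eq:fw} exceeds it by a factor of order $(D/\epsilon)\,2^{(e^{-1}\log_2e+1)/\epsilon}$. We prove the following.
\begin{enumerate}
\item Our main result is that a pruned version of A* coding achieves error $\epsilon$ with exactly $k^*(D,\epsilon)$ samples, whenever $\epsilon$ is bounded away from $1$ and $D/\epsilon$ is large enough (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It uses only an unnormalised ratio and satisfies \eqref{eq:rate} (Theorem~\ref{thm:rate}).
\item For every $k\ge16$, the original algorithm already has error at most $\KL{Q}{P}/\log_2(k\ln k)$ (Theorem~\ref{thm:plain}). The resulting budget is $(1+o(1))\,k^*(D,\epsilon)$ as $\epsilon\to0$.
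\item If Alice knows the law of $dQ/dP$ under $P$, then for every $k$ she can attain the least possible error for each individual target while satisfying \eqref{eq:rate} (Theorem~\ref{thm:instance}).
\item The hardness theorem of \cite{fw} holds for every $\epsilon<1$, even if the normalising constant and the divergences are supplied to exponential precision. Moreover, a sampler with runtime of order $2^{\alpha\KL{Q}{P}/\epsilon}$ yields satisfiability algorithms with exponent $\alpha$ (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Background}\label{sec:background}
\noindent
\textit{Notation.}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. Throughout, $Q\ll P$ are probability measures on a Polish space and $r=dQ/dP$. The total variation distance is $\TV{Q}{P}=\sup_A|Q(A)-P(A)|$. The divergences $\KL{Q}{P}=\E_Q[\log_2r]$ and $\Dinf{Q}{P}=\log_2\|r\|_\infty$ are in bits. In proofs we use nats, writing $\KN{Q}{P}=\E_Q[\ln r]$ and
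\[
d(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.
\]
The function $F(s)=\ln s-1+1/s$ is nonnegative, decreasing on $(0,1]$ and increasing on $[1,\infty)$. Since $\E_Q[1/r]=P(r>0)\le1$, every $c>0$ satisfies
\begin{equation}\label{eq:F}
\E_Q[F(r/c)]\le\KN{Q}{P}-\ln c-1+c .
\end{equation}

\textit{Selection samplers.}
We use the fixed-budget model of \cite{fw}.
\begin{definition}[Selection sampler]
A selection sampler with budget $k$ receives independent candidates $X_1,\dots,X_k\sim P$ and chooses a possibly random index $N\le k$. Its \textbf{error} is $\TV{\widetilde Q}{Q}$, where $\widetilde Q$ is the law of $X_N$.
\end{definition}

\textit{Coding the index.}
Suppose that $\E[\log_2N]\le m$ with $m>0$. As in \cite{sfrl}, code $N$ with the distribution $\zeta(n)\propto n^{-1-1/m}$. Its normalising constant is at most $1+m$, so
\begin{equation}\label{eq:zeta}
\mathbb{H}[N]\le\E[-\log_2\zeta(N)]\le m+\log_2(m+1)+1 .
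\end{equation}

\textit{A* coding.}
Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process, independent of the candidates. A* coding, also known as the Poisson functional representation \cite{sfrl}, selects $N_\infty=\arg\min_{i\ge1}T_i/r(X_i)$. It satisfies \cite{sfrl,pml}
\begin{equation}\label{eq:pfr}
X_{N_\infty}\sim Q,\qquad \E[N_\infty\mid X_{N_\infty}]\le1+r(X_{N_\infty}).
\end{equation}
The depth-limited version selects $N_0=\arg\min_{i\le k}T_i/r(X_i)$. The Gumbel variables used in \cite{fw} are $-\ln T_i$.

The vector $(T_i/T_{k+1})_{i\le k}$ is distributed as $k$ sorted uniform variables on $(0,1)$. We may therefore attach independent uniforms $U_j$ to the candidates, select the index $J$ minimising $U_j/r(X_j)$, and report the rank of $U_J$. This leaves the joint law of the index and the output unchanged. We call it the \emph{unsorted form}, and use it for the other rules below as well. In particular, depth-limited A* coding has the same output law as the uniform race of \cite{race}.

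\section{How small can the error be?}\label{sec:lower}
\noindent
The output can lie in a set $A$ only if some candidate does. Hence every selection sampler with budget $k$ has error at least
\begin{equation}\label{eq:cover}
\mathcal E_k(Q,P)=\sup_A\big\{Q(A)-1+(1-P(A))^k\big\}.
\end{equation}
This bound is known, and it is known to be attainable on finite alphabets by a rule tailored to $(Q,P)$. That fact is a case of the covering--sampling duality of Liu, Yassaee and Verd\'u \cite{lyv}, as noted in \cite{gb}. Versions of it appear in auction theory \cite{border} and in speculative decoding \cite{hu}. We obtain it on general spaces, together with a bound on the rate, in Theorem~\ref{thm:instance}.

By data processing, the supremum of \eqref{eq:cover} over all pairs with $\KL{Q}{P}\le D$ equals its supremum over pairs on two points:
\begin{equation}\label{eq:epsk}
\epsilon_k(D)=\sup\big\{q-1+(1-p)^k:\ p,q\in[0,1],\ d(q\|p)\le D\ln2\big\}.
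\end{equation}
Accordingly, for $D>0$ and $\epsilon\in(0,1)$ we set
\[
k^*(D,\epsilon)=\min\{k\ge1:\epsilon_k(D)\le\epsilon\}.
\]
With any smaller budget, some pair with $\KL{Q}{P}\le D$ forces every selection sampler to have error above $\epsilon$. The same obstruction occurs for channels. Take $\rvy$ uniform on a circle of length one, and let $\rvx$ be uniform on the arc $[\rvy,\rvy+p]$ with probability $q$ and uniform on its complement otherwise.

\begin{proposition}\label{prop:kstar}
Let $\tau=(D\ln2)/\epsilon$, so that $e^\tau=2^{D/\epsilon}$.
\begin{enumerate}
\item[(a)] If $\epsilon\le1-1/\tau$, then $k^*(D,\epsilon)\ge e^{\tau-1}/\tau$.
\item[(b)] Fix $D_0>0$ and $\epsilon_0<1$. As $\tau\to\infty$, uniformly over $D\ge D_0$ and $\epsilon\le\epsilon_0$,
\[
k^*(D,\epsilon)=\big(1+O(1/\tau)\big)\,(1-\epsilon)^{1-1/\epsilon}\,\frac{e^{\tau-1}}{\tau}.
\]
\end{enumerate}
\end{proposition}
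The proof is a calculation, given in Appendix~\ref{app:kstar}. Note that the optimal budget is of smaller order than $2^{D/\epsilon}$.

\section{Improving the hardness result of Flamich and Wells}
\noindent
Before turning to the sample complexity, we revisit the computational lower bound. Flamich and Wells reconcile it with their positive results by observing that the normalising constant and the divergence are unavailable in the hard instances. We show that hardness persists when these are supplied, and we track the exponent.

\begin{definition}[Informed sampler]
A restricted Boltzmann machine (RBM) of size $M$ is a distribution on $\{0,1\}^M$ of the form
\[
Q(\mathbf z)=Z^{-1}\sum_{\mathbf h\in\{0,1\}^M}\exp(\mathbf a^\top\mathbf z+\mathbf h^\top\mathbf A\mathbf z+\mathbf b^\top\mathbf h).
\]
Let $P$ be uniform. An \textbf{informed $\epsilon$-sampler} is a randomised algorithm that receives rational $\mathbf a,\mathbf b,\mathbf A$, together with rationals within $2^{-M}$ of $\log_2Z$, $\KL{Q}{P}$ and $\Dinf{Q}{P}$, and whose output law is within total variation distance $\epsilon$ of $Q$.
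\end{definition}

Let $\alpha_w$ be the infimum of the $\alpha$ for which $w$-SAT on $n$ variables has a randomised $O(2^{\alpha n})$-time algorithm, and let $\alpha_{\rm SAT}=\lim_{w\to\infty}\alpha_w$. Unique $w$-SAT is the same problem under the promise of at most one solution. We use two facts about it. A randomised polynomial-time algorithm for Unique $3$-SAT implies $RP=NP$ \cite{vv}. Replacing $w$-SAT by Unique $w$-SAT leaves $\alpha_{\rm SAT}$ unchanged \cite{cikp}.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and $\alpha\ge0$, and let $\Delta=\Dinf{Q}{P}\vee(\KL{Q}{P}/\epsilon)$.
\begin{enumerate}
\item[(a)] If an informed $\epsilon$-sampler runs in time polynomial in $\Delta$ and the input length, then $RP=NP$.
\item[(b)] If one runs in time $2^{\alpha\Delta}$ times a polynomial in the input length, then $\alpha_{\rm SAT}\le\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
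Fix a rational $q\in(\epsilon,1)$. Take an instance of Unique $w$-SAT with $n$ variables and $m$ clauses, with $n$ large. Put $M=n+1+2^wm$ and $\beta=4M$. The visible units are a switch $z_0$ and an assignment $z\in\{0,1\}^n$.

We use hidden units as pattern detectors, a standard device (see, e.g., \cite{lrb}). For each clause and each assignment $y$ of its variables that satisfies it, add a hidden unit with input $\beta(1-2t)$. Here $t$ is $1-z_0$ plus the number of those variables on which $z$ differs from $y$, so $t$ is affine in $(z_0,z)$. Give $z_0$ the bias $c-\beta m$, where $c$ is a rational within $e^{-\beta}$ of $\ln(2^nq/(1-q))$. Set all other parameters to zero and pad both layers to size $M$. Padding multiplies $Z$ by a known power of two and changes neither divergence, so we ignore it.

Summing out a hidden unit gives the factor $1+e^{\beta(1-2t)}=e^{\beta\Ind[t=0]}(1+O(e^{-\beta}))$. If $v(z)$ counts the violated clauses, the unnormalised weight of $(z_0,z)$ is therefore
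\[
\big(1+O(Me^{-\beta})\big)\exp\big(z_0(c-\beta v(z))\big).
\]
Suppose that there is a solution $z^*$. Then $Q$ is within total variation distance $\delta=O(2^Me^{-\beta})$ of the law that gives mass $q$ to $(1,z^*)$ and spreads the rest uniformly over $\{z_0=0\}$. The entropies of these two laws differ by at most $\delta(n+1)+h_2(\delta)$, where $h_2$ is the binary entropy. Hence, up to errors $O(M2^Me^{-4M})=o(2^{-M})$,
\[
\log_2Z=n-\log_2(1-q),\qquad \KL{Q}{P}=qn+1-h_2(q),\qquad \Dinf{Q}{P}=n+1+\log_2q .
\]
These values do not depend on $z^*$, and $\Delta\le(qn+2)/\epsilon$.

Run the sampler with rational approximations of these values, stop it at the corresponding time bound, and accept if its output $z$ satisfies the formula. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $q-\epsilon-o(1)$, so constantly many repetitions decide the instance. This proves (a). In case (b) it gives $\alpha_{\rm SAT}\le\alpha q/\epsilon$, and we let $q\downarrow\epsilon$.
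\end{proof}

Part (a) contains \cite[Theorem IV.1]{fw}. By part (b), any $\alpha<1$ would contradict the randomised strong exponential time hypothesis, which is the assertion $\alpha_{\rm SAT}=1$. In the other direction, Theorem~\ref{thm:plain} shows that $O(2^\Delta)$ evaluations of the unnormalised mass function suffice. No later result depends on this section.

\section{Improving the scheme of Flamich and Wells}\label{sec:scheme}
\noindent
Consider a pair on two points with $0<p<q<1$ and $q-1+(1-p)^k>0$. To meet the bound \eqref{eq:cover}, a sampler must return the point with the larger ratio whenever that point is available. Depth-limited A* coding sometimes fails to do so, because a light candidate may have a very early arrival time. Algorithm~\ref{alg} prevents this by discarding candidates that are much lighter than the heaviest one. The same kind of relative threshold is used in min-$p$ sampling for language models \cite{minp}. For $\rho=\infty$ we discard nothing and recover the original algorithm.

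\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Candidates $X_1,\dots,X_k$, unnormalised ratio $\widetilde r\propto dQ/dP$, threshold $\rho\ge k$}
$w_i\gets\widetilde r(X_i)$ for $i=1,\dots,k$\;
$S\gets\{i:\rho\,w_i\ge\max_jw_j\}$\;
Draw the first $k$ arrival times $T_1<\dots<T_k$ of a unit-rate Poisson process\;
$N\gets\arg\min_{i\in S}T_i/w_i$, or $N\gets1$ if all $w_i$ are zero\;
\KwRet{$N,X_N$}
\caption{Pruned A* coding.}\label{alg}
\end{algorithm}

\textit{A pointwise bound on the output density.}
Pruning introduces a bias of its own, which has to be controlled for all targets. In the next lemma, the cost of pruning is the second term, and it vanishes unless $r(x)<k/\rho$.

\begin{lemma}\label{lem:density}
Let $k\ge2$ and $k\le\rho\le\infty$. The output of Algorithm~\ref{alg} has a density $g\le k$ with respect to $P$. At every $x$ with $s=r(x)>0$,
\[
s-g(x)\le s\big[(1-1/s)_+^k+k\,P(\rho s<r<k)\big].
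\]
\end{lemma}
\begin{proof}
In the unsorted form, symmetry gives $g(x)=k\,\Prob[J=1\mid X_1=x]\le k$. Put $a=Q(r>\rho s)$ and $b=P(r>\rho s)$. Given $X_1=x$ and $U_1=u$, the first candidate is selected unless some $j>1$ has $r(X_j)>\rho s$ or $U_j\le u\,r(X_j)/s$. For each $j$ this has probability at most $b+(1-a)u/s$. Bounding the convex function $t\mapsto t_+^{k-1}$ below by its tangent at $1-u/s$, we get
\[
g(x)\ge k\int_0^{1\wedge s}\Big(1-\frac us+\frac{au}s-b\Big)_+^{k-1}du\ \ge\ s\big(1-(1-1/s)_+^k\big)+\Gamma,
\]
where
\[
\Gamma=k(k-1)\int_0^{1\wedge s}\Big(1-\frac us\Big)^{k-2}\Big(\frac{au}s-b\Big)du .
\]
If $s\le1$, then $\Gamma=s(a-kb)=s\int_{\{r>\rho s\}}(r-k)\,dP\ge-sk\,P(\rho s<r<k)$.

If $s>1$, we use $a\ge ksb$ to obtain $\Gamma\ge k(k-1)b\int_0^1(1-u/s)^{k-2}(ku-1)\,du$. The function $(1-u)^{k-2}(ku-1)$ integrates to zero over $(0,1)$ and changes sign once, from negative to positive. Our integrand is this function times the nondecreasing factor $((1-u/s)/(1-u))^{k-2}$. Hence $\Gamma\ge0$.
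\end{proof}

From now on we write $\ell=\ln k$.

\begin{lemma}\label{lem:scalar}
For $k\ge16$, the function $s\mapsto(1-1/s)^k/F(s)$ is nondecreasing on $(1,ek]$ and at most $1/\ln(k\ell)$ on $(1,\infty)$.
\end{lemma}
\begin{proof}
With $u=1-1/s$ we have $F(s)=\sum_{j\ge2}u^j/j$. Thus $\ln F$ is a convex function of $\ln u$, with slope $su^2/F(s)$. At $s=ek$ the slope is at most $ek/\ell\le k$. So $k\ln u-\ln F$ is nondecreasing up to that point, and it remains to prove the upper bound for $s\ge ek$. There $F(s)\ge\ln s-1\ge\ell$, and therefore
\[
F(s)(1-1/s)^{-k}\ge F(s)(1+k/s)\ge\ln s-1+k\ell/s\ge\ln(k\ell),
\]
where the last step is $x-1\ge\ln x$.
\end{proof}

\textit{A sharper bound without pruning.}
These two lemmas already improve \eqref{eq:fw}.

\begin{theorem}\label{thm:plain}
For $k\ge16$, depth-limited A* coding satisfies
\[
\TV{\widetilde Q}{Q}\le\E_Q\big[(1-1/r)_+^k\big]\le\frac{\KL{Q}{P}}{\log_2(k\ln k)} .
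\]
\end{theorem}
\begin{proof}
The error equals $\int(r-g)_+\,dP$. Apply Lemma~\ref{lem:density} with $\rho=\infty$, then Lemma~\ref{lem:scalar}, and then \eqref{eq:F} with $c=1$.
\end{proof}

For $\tau=(D\ln2)/\epsilon\ge4$, the budget $k=\lceil e^\tau/(\tau-\ln\tau)\rceil$ has $k\ge16$ and $k\ln k\ge e^\tau$, so it guarantees error $\epsilon$. By Proposition~\ref{prop:kstar}, it is at most $4.4\,k^*(D,\epsilon)$ when $\epsilon\le3/4$, and it is $(1+o(1))\,k^*(D,\epsilon)$ as $\epsilon\to0$ with $D$ fixed. For example, if $D=2$ and $\epsilon=0.1$, then \eqref{eq:fw} exceeds $2^{35}$, whereas $2^{17}$ samples suffice and $2^{14}$ do not.

\textit{Pruning attains the lower bound exactly.}
We now come to the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $\rho=\frac34k\ln k$. For every pair with $\KL{Q}{P}\le\log_2k$, the output of Algorithm~\ref{alg} satisfies
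\[
\TV{\widetilde Q}{Q}\le\epsilon_k\big(\KL{Q}{P}\big).
\]
\end{theorem}
\begin{proof}
We construct a two-point pair whose divergence is at most that of $(Q,P)$ and whose value in \eqref{eq:epsk} is at least our error. Whenever we take $k$ to be large, the threshold is independent of $Q$ and $P$.

\textit{Step 1: separating the heavy points.}
Put $h=\frac45k\ell$ and $A=\{r>h\}$, and let $p=P(A)$ and $q=Q(A)\ge hp$. By data processing, $\ell\ge d(q\|p)\ge q\ln h-1$. For large $k$ this gives
\[
1-q\ge\frac{\ln(4\ell/5)-1}{\ln h}\ge\frac1\ell .
\]
Let $\pi=(1-p)^k$ be the probability that no candidate lies in $A$. Since $\pi\ge1-kq/h$, for large $k$ we have both $\pi\ge1-q$ and $\pi\ge8/9$. Define
\[
\gamma=\frac{\pi}{1-q}\in[1,\ell],\qquad R=\gamma k\ell .
\]
Let $P'$ and $Q'$ be $P$ and $Q$ conditioned on $A^c$. Their density ratio $r'=r(1-p)/(1-q)$ satisfies, on $A^c$,
\begin{equation}\label{eq:range}
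r\le r'\le h\gamma/\pi\le\tfrac9{10}R .
\end{equation}

\textit{Step 2: decomposing the error.}
Let $\xi$ be the probability that some candidate lies in $A$ but the output does not. Given that no candidate lies in $A$, the algorithm behaves exactly as it does on the pair $(Q',P')$, because rescaling the weights has no effect on it. Let $g'$ be its output density for that pair. We have $g\le k<r$ on $A$, so only $A^c$ contributes to $\TV{\widetilde Q}{Q}=\int(g-r)_+\,dP$. Hence
\begin{align}
\TV{\widetilde Q}{Q}&\le\xi+\int\big(\pi g'-(1-q)r'\big)_+dP'\nonumber\\
&=\xi+\pi-(1-q)+(1-q)\int(r'-\gamma g')_+\,dP'.\label{eq:decomp}
\end{align}

To bound $\xi$, use the unsorted form. On the event in question, a heaviest candidate $X_j$ lies in $A$, and it is never pruned. The selected candidate $X_i\notin A$ survives pruning, so $r(X_i)>h/\rho=16/15$. It also beats $X_j$, so $U_i\le r(X_i)/h$. A union bound over $(i,j)$, together with $p\le1/h$ and $r\le r'$, gives
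\[
\xi\le\frac{k^2p}{h}\,Q\big(\tfrac{16}{15}<r\le h\big)\le\frac{2}{\ell^2}(1-q)\,Q'\big(r'>\tfrac{16}{15}\big).
\]

We bound the last integral in \eqref{eq:decomp} by applying Lemma~\ref{lem:density} to $(Q',P')$, according to the value $s=r'(x)$.
\begin{itemize}
\item If $s>1$, put $t=(1-1/s)^k$. Bernoulli's inequality gives $s-\gamma g'(x)\le s(1-\gamma(1-t))\le s\,t^\gamma$.
\item If $s<\ell^{-4}$, we bound the integrand by $s$.
\item If $\ell^{-4}\le s\le1$, the integrand is at most $sk\,P'(\rho s<r'<k)$. On this event $s<r'/\rho$, so the integrand is at most $(k/\rho)\,Q'(\rho\ell^{-4}<r'<k)$. This bound does not depend on $x$, and $k/\rho\le2/\ell$.
\end{itemize}
Collecting the terms, we obtain
\begin{equation}\label{eq:chi}
\TV{\widetilde Q}{Q}\le\pi-(1-q)+(1-q)\,\E_{Q'}[\chi(r')],
\end{equation}
where
\[
\chi(s)=(1-1/s)_+^{\gamma k}+\frac2{\ell^2}\Ind\big[s>\tfrac{16}{15}\big]+\Ind[s<\ell^{-4}]+\frac2\ell\Ind[\rho\ell^{-4}<s<k].
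\]

\textit{Step 3: replacing $(Q',P')$ by a two-point pair.}
By \eqref{eq:range}, $\KN{Q'}{P'}\le\ln(9R/10)$. The function $a\mapsto d(a\|a/R)$ is continuous on $[0,1]$ and runs from $0$ to $\ln R$. We can therefore choose $a\in[0,1)$ such that, with $b=a/R$ and $c=(1-a)/(1-b)$,
\[
\KN{Q'}{P'}=d(a\|b)=a\ln R+(1-a)\ln c .
\]
Since $1-a\le c\le1$, it follows that $(1-a)\ln\frac{R}{1-a}\ge\ln\frac{10}9$. The function $x\ln(R/x)$ is increasing on $(0,1]$, and at $x=\ell^{-2}$ it is $O(1/\ell)$. Thus $c\ge1-a\ge\ell^{-2}$ for large $k$. Also, \eqref{eq:F} and the identity $c-1=bc-a$ give
\begin{equation}\label{eq:budget}
\E_{Q'}[F(r'/c)]\le d(a\|b)-\ln c-1+c=a\,F(R/c).
\end{equation}
In Appendix~\ref{app:pointwise} we check that, for all large $k$, all $\gamma\in[1,\ell]$ and all $c\in[\ell^{-2},1]$,
\begin{equation}\label{eq:pointwise}
\chi(s)\le\Big(1-\frac1\ell\Big)\frac{F(s/c)}{F(R/c)}\qquad\text{for }0<s\le\tfrac9{10}R .
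\end{equation}
Combining \eqref{eq:range}, \eqref{eq:budget} and \eqref{eq:pointwise} yields $\E_{Q'}[\chi(r')]\le a-a/\ell=a-\gamma kb$.

\textit{Step 4: merging.}
Define $\bar p$ and $\bar q$ by $1-\bar p=(1-p)(1-b)$ and $1-\bar q=(1-q)(1-a)$. Substituting the last bound into \eqref{eq:chi} and using $1-kb\le(1-b)^k$, we find
\[
\TV{\widetilde Q}{Q}\le\pi(1-kb)-(1-q)(1-a)\le\bar q-1+(1-\bar p)^k .
\]
Consider the three-point laws $(q,(1-q)a,1-\bar q)$ and $(p,(1-p)b,1-\bar p)$. Their divergence is
\[
d(q\|p)+(1-q)\,d(a\|b)=d(q\|p)+(1-q)\,\KN{Q'}{P'}\le\KN{Q}{P},
\]
by the chain rule. Merging their first two points gives $d(\bar q\|\bar p)\le\KN{Q}{P}$. So $(\bar p,\bar q)$ is feasible in \eqref{eq:epsk} for $D=\KL{Q}{P}$, and the theorem follows.
\end{proof}

The threshold $\rho$ depends only on $k$. A single rule is therefore minimax for all radii $D\le\log_2k$ at once.

\begin{corollary}\label{cor:main}
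For every $\epsilon_0<1$ there is a constant $C$ such that the following holds whenever $\epsilon\le\epsilon_0$ and $D/\epsilon\ge C$. With $k=k^*(D,\epsilon)$ and $\rho=\frac34k\ln k$, Algorithm~\ref{alg} has error at most $\epsilon$ for every pair with $\KL{Q}{P}\le D$. No smaller budget permits this guarantee, even for samplers tailored to $(Q,P)$.
\end{corollary}
\begin{proof}
For large $\tau$, Proposition~\ref{prop:kstar}(a) gives $k^*\ge e^{\tau-1}/\tau\ge k_0\vee e^{\epsilon_0\tau}\ge k_0\vee2^D$. Theorem~\ref{thm:main} then bounds the error by $\epsilon_{k^*}(D)\le\epsilon$. The converse was shown in Section~\ref{sec:lower}.
\end{proof}

\section{Approximate channel simulation at the optimal sample complexity}
\noindent
Pruning can increase the selected index, so the rate bound of \cite{fw} does not carry over directly. However, our threshold is large enough that pruning rarely changes the outcome.

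\begin{theorem}\label{thm:rate}
After enlarging $k_0$ if necessary, for every $k\ge k_0$ and every channel, the index of Algorithm~\ref{alg} with $\rho=\frac34k\ln k$ satisfies \eqref{eq:rate}.
\end{theorem}
\begin{proof}
Compute $N$, $N_0$ and $N_\infty$ from the same randomness. We always have $N_0\le N_\infty$. For a fixed target, \eqref{eq:pfr} and Jensen's inequality give the standard bound
\[
\E[\log_2N_0]\le\E_Q[\log_2(1+r)]\le\KL{Q}{P}+\log_2\big(1+\E_Q[1/r]\big)\le\KL{Q}{P}+1 .
\]
Averaging over $\rvy$, we see that \eqref{eq:zeta} applies to $N_0$ with $m=I+1$.

If $N\ne N_0$, then some pruned candidate $i$ beats a heaviest candidate $j$. In the unsorted form this requires $U_i<U_j/\rho$, which has probability $1/(2\rho)$ given the candidates. Hence $\Prob[N\ne N_0]\le k/(2\rho)=2/(3\ell)$.

Now code $N$ with the mixture $\nu=(1-1/\ell)\,\zeta+\ell^{-1}\,\mathrm{Unif}\{1,\dots,k\}$. It satisfies
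\[
-\log_2\nu(N)\le-\log_2\zeta(N_0)+\log_2\frac{\ell}{\ell-1}+\Ind[N\ne N_0]\log_2(k\ell).
\]
Taking expectations gives $\mathbb H[N]\le I+\log_2(I+2)+2+\frac23\log_2e+o(1)$, where the $o(1)$ term depends only on $k$. The claim follows because $\log_2(I+2)\le\log_2(I+1)+1$ and $\frac23\log_2e<0.97$.
\end{proof}

\textit{Optimality for each individual target.}
So far Alice has used only the unnormalised ratio. If she knows $r$ and its law under $P$, she can be optimal target by target, with no condition on $k$.

\begin{theorem}\label{thm:instance}
For every $k\ge1$ and every pair with $\KL{Q}{P}<\infty$, there is a selection sampler with budget $k$ such that
\[
\TV{\widetilde Q}{Q}=\mathcal E_k(Q,P)\qquad\text{and}\qquad\E[\log_2N]\le\KL{Q}{P}+\log_2e .
\]
Consequently, every channel has a scheme with budget $k$ that satisfies \eqref{eq:rate} and has the least possible error $\mathcal E_k(P_{\rvx\mid\rvy},P_\rvx)$ for almost every $\rvy$.
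\end{theorem}

The proof is in Appendix~\ref{app:instance}. With this extra knowledge, the budget $k^*(D,\epsilon)$ is thus compatible with \eqref{eq:rate} for all $D$ and $\epsilon$. The same holds for the optimal budget of any other class of targets, such as the $f$-divergence balls of \cite{bp,fw}. When $\mathcal E_k(Q,P)=0$, the simulation is exact although the budget is fixed.

\section{Discussion and Future Work}
\noindent
Requiring the rate \eqref{eq:rate} never increases the number of samples needed for a given accuracy. Under a Kullback--Leibler constraint and for large budgets, ignorance of the normalising constant does not increase it either.

Two limitations remain. The constant $k_0$ from our proof is very large and we have not optimised it. At practical budgets, Theorem~\ref{thm:plain} is the relevant guarantee for unnormalised ratios, and we do not know the exact minimax error for such ratios there. Also, Theorem~\ref{thm:instance} bounds the number of samples but not the cost of computing the selection rule. Finding efficient versions of that rule for common families of targets is a natural next step.

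\appendices

\section{Evaluating the optimal budget}\label{app:kstar}
\begin{proof}[Proof of Proposition~\ref{prop:kstar}]
(a) Take $q=\epsilon/(1-1/\tau)\le1$ and $p=qe^{1-\tau}\le q$. Then $d(q\|p)\le q\ln(q/p)=\epsilon\tau=D\ln2$, so $\epsilon_k(D)\ge q-kp$. Hence $k^*\ge(q-\epsilon)/p=e^{\tau-1}/\tau$.

(b) Let
\[
\varphi(q)=-\frac{1-q}q\ln(1-q)=1-\sum_{j\ge1}\frac{q^j}{j(j+1)} .
\]
This function decreases from $1$ to $0$ on $[0,1]$ and is Lipschitz away from $1$. The claimed leading term is $\kappa=e^{\tau-1+\varphi(\epsilon)}/\tau$. Only pairs with $q>\epsilon$ and $0<p<1$ constrain $k^*$. For such a pair put $x=\tau(1-\epsilon/q)$, so that $q-\epsilon=qx/\tau$. The condition $d(q\|p)\le\epsilon\tau$ is equivalent to
\begin{equation}\label{eq:feasible}
\ln\frac qp\le\tau-x+\varphi(q)+\frac{1-q}q\ln(1-p).
\end{equation}

\textit{Upper bound.}
The pair has value at most $\epsilon$ in \eqref{eq:epsk} as soon as $k\ge-\ln(1-q+\epsilon)/p$. By \eqref{eq:feasible}, $1/p\le e^{\tau-x+\varphi(\epsilon)}/q$. If $x\le\tau/2$, then $-\ln(1-q+\epsilon)\le(qx/\tau)(1+2x/\tau)$, and so
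\[
\frac{-\ln(1-q+\epsilon)}p\le\frac{e^{\tau+\varphi(\epsilon)}}\tau\Big(xe^{-x}+\frac{2x^2e^{-x}}\tau\Big)\le\big(1+O(1/\tau)\big)\kappa .
\]
If $x>\tau/2$, convexity in $q$ gives $-\ln(1-q+\epsilon)\le q\ln(1/\epsilon)$. The same ratio is then at most $e^{\tau/2+1}\ln(1/\epsilon)$. This is $o(\kappa)$, because $1/\epsilon\le\tau/(D_0\ln2)$. Rounding up to an integer is absorbed in the error term.

\textit{Lower bound.}
Take $x=1$, that is, $q=\epsilon/(1-1/\tau)$, and set $p=q\exp(-\tau+1-\varphi(q)+1/\tau)$. Since $p/q=O(e^{-\tau})$, the last term of \eqref{eq:feasible} is at least $-1/\tau$ for large $\tau$, so the pair is feasible. As in (a),
\[
k^*\ge\frac{q-\epsilon}p=\frac{e^{\tau-1+\varphi(q)-1/\tau}}\tau=\big(1+O(1/\tau)\big)\kappa .\qedhere
\]
\end{proof}

\section{The pointwise inequality}\label{app:pointwise}
\noindent
We prove \eqref{eq:pointwise}. Put $L=F(R/c)$. Since $k\ell\le R/c\le k\ell^4$, for large $k$ we have
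\[
\ell\le L\le\ell+4\ln\ell .
\]
All estimates below are uniform in $\gamma\in[1,\ell]$ and $c\in[\ell^{-2},1]$. We assume that $k$ is large enough that $\rho\ell^{-4}>1$.

\textit{The range $s<\ell^{-4}$.}
Here $\chi(s)=1$ and $s/c<\ell^{-2}$. Hence $F(s/c)\ge\ell^2-1-2\ln\ell\ge2L$ for large $k$, which suffices.

\textit{The range $\ell^{-4}\le s\le1$.}
Here $\chi(s)=0$.

\textit{The range $1<s<k$.}
We have $F(s/c)\ge F(s)$ and $(1-1/s)^{\gamma k}\le(1-1/s)^k$. By Lemma~\ref{lem:scalar} and the monotonicity of $F$,
\[
\frac{\chi(s)}{F(s/c)}\le\frac{e^{-1}}{F(k)}+\frac{2}{\ell^2F(16/15)}+\frac{2}{\ell F(\rho\ell^{-4})}=\frac{e^{-1}+o(1)}\ell ,
\]
because $F(k)$ and $F(\rho\ell^{-4})$ are both $(1+o(1))\ell$. For large $k$ this is less than $(1-1/\ell)/L=(1+o(1))/\ell$.

\textit{The range $k\le s\le\frac9{10}R$.}
Put $z=R/s\in[10/9,\ell^2]$. Then $\chi(s)\le e^{-z/\ell}+2/\ell^2$ and $F(s/c)\ge L-\ln z$. As $L\ge\ell$, the right side of \eqref{eq:pointwise} is at least $1-(1+\ln z)/\ell$. It is therefore enough to show that
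\[
\psi(z):=\ell\big(1-e^{-z/\ell}\big)-\ln z\ \ge\ 1+2/\ell .
\]
The function $ze^{-z/\ell}$ increases on $[0,\ell]$, and for large $k$ it exceeds $1$ at $z=10/9$. So $\psi'(z)=(ze^{-z/\ell}-1)/z$ is positive on $[10/9,\ell]$. On that interval $\psi\ge\psi(10/9)$, and $\psi(10/9)\to\frac{10}9-\ln\frac{10}9>1$ as $k\to\infty$. On $[\ell,\ell^2]$ we have $\psi\ge(1-e^{-1})\ell-2\ln\ell\to\infty$. This proves \eqref{eq:pointwise}.\hfill$\square$

\section{Attaining the least error for each target}\label{app:instance}
\noindent
We use two classical results.
\begin{itemize}
\item \textit{Strassen's theorem} \cite{strassen}. Let $Y$ and $B$ be integrable real random variables with equal means and $\E(Y-t)_+\le\E(B-t)_+$ for all $t$. Then they can be coupled so that $\E[B\mid Y]=Y$. If their laws depend measurably on a parameter, the coupling can be chosen to do so too \cite[Theorem 1.3]{lv}.
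\item \textit{Daniels' identity} \cite{daniels}. Let $U_{(1)}<\dots<U_{(k)}$ be sorted independent uniforms and $V=\max_i i/(kU_{(i)})$. Then $\Prob[V>t]=1/t$ for $t\ge1$. In particular, $\E[\ln V]=1$.
\end{itemize}
The proof also borrows three ideas. The clipped target below is the analogue of the flattest approximation of \cite{hos}. The link between selection rules and the convex order is known in auction theory \cite{hr}. Sorting the auxiliary randomness to make the index small comes from ordered random coding \cite{ty}.

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
For $k=1$, take $N=1$. Now let $k\ge2$ and $\eta=\mathcal E_k(Q,P)$.

\textit{Choosing the output law.}
We have $0\le\eta\le\TV{Q}{P}=\E_P(r-1)_+=\E_P(1-r)_+$. By continuity there are levels $0\le t_0\le1\le t_1\le\infty$ with
\[
\E_P(t_0-r)_+=\E_P(r-t_1)_+=\eta ,
\]
where we take $t_0=0$ and $t_1=\infty$ if $\eta=0$. Then $\hat r=(r\vee t_0)\wedge t_1$ is the density of a probability measure $\widehat Q$ with $\TV{\widehat Q}{Q}=\eta$. Clipping moves $r$ towards $1$, so it does not increase $r\ln r-r+1$. Hence $\KN{\widehat Q}{P}\le\KN{Q}{P}$.

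\textit{Constructing a score.}
Let $B=kW^{k-1}$ with $W$ uniform on $(0,1)$, so that $\E B=1$. Restricting to the event $W>1-p$ shows that
\[
\E(B-t)_+\ge1-(1-p)^k-tp\qquad\text{for all }p\in[0,1].
\]
For $t_0\le t<t_1$ and $A=\{r>t\}$, the definition of $\eta$ now gives
\[
\E_P(\hat r-t)_+=Q(A)-tP(A)-\eta\le1-(1-P(A))^k-tP(A)\le\E(B-t)_+ .
\]
The left side equals $1-t$ for $t<t_0$ and $0$ for $t\ge t_1$, so $\E_P(\hat r-t)_+\le\E(B-t)_+$ for all $t$. By Strassen's theorem we can couple $X\sim P$ with $B$ so that $\E[B\mid X]=\hat r(X)$. Using conditional quantiles, write $B=\sigma(X,U)$, where $U$ is uniform and independent of $X$, and $\sigma(x,\cdot)$ is nonincreasing. Then $\int_0^1\sigma(x,u)\,du=\hat r(x)$ for $P$-almost every $x$.

\textit{The sampler.}
Alice draws $k$ sorted uniforms and selects $N=\arg\max_i\sigma(X_i,U_{(i)})$. In the unsorted form the scores are independent copies of $B$, which has no atoms and satisfies $\Prob[B<b]^{k-1}=b/k$ for $b\in[0,k]$. A candidate $(x,u)$ therefore wins with probability $\sigma(x,u)/k$. It follows that $(X_J,U_J)$ has density $\sigma$ with respect to $P\otimes\mathrm{Unif}(0,1)$. In particular $X_J\sim\widehat Q$, so the error is $\eta$.

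\textit{The index.}
Let $\Phi_x$ be the conditional distribution function of $U_J$ given $X_J=x$. Since $\sigma(x,\cdot)$ is nonincreasing, $u\,\sigma(x,u)\le\hat r(x)\Phi_x(u)$. Thus
\[
\ln(kU_J)\le\ln\hat r(X_J)+\ln\Phi_{X_J}(U_J)+\ln\frac k{\sigma(X_J,U_J)} .
\]
The first term has mean $\KN{\widehat Q}{P}$. The second has mean $-1$, because $\Phi_{X_J}(U_J)$ is uniform. The third is $-(k-1)$ times the logarithm of the maximum of $k$ independent uniforms, so it has mean $(k-1)/k$. Hence $\E[\ln(kU_J)]\le\KN{Q}{P}$. As $N$ is the rank of $U_J$, we have $N\le kU_JV$. Daniels' identity gives $\E[\ln N]\le\KN{Q}{P}+1$, as claimed.

\textit{Channels.}
The supremum in \eqref{eq:cover} may be restricted to a countable generating algebra, so $\eta$ is a measurable function of $\rvy$. The levels $t_0,t_1$ are then measurable too, and the coupling can be chosen measurably by \cite{lv}. Averaging over $\rvy$ gives $\E[\log_2N]\le I+\log_2e$. Finally, \eqref{eq:zeta} yields
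\[
\mathbb H[N]\le I+\log_2(I+1)+1+\log_2e+\log_2(1+\log_2e)<I+\log_2(I+1)+4 .\qedhere
\]
\end{proof}

\end{document}
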